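# Number and Location of the Floor Contacts of the Truncated SNP Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated SNP (semi-nonparametric) density estimator is a squared series of $K$ terms plus a fixed positive floor. This paper counts the points at which the estimate comes down to the floor, when the true density is twice continuously differentiable and strictly above the floor on a compact interval. Let $K\to\infty$, $K/n\to0$ and $\delta>0$. If $K\le n^{1/2-\delta}$, there is no such point with probability tending to one. If $K\ge n^{1/2+\delta}$, their number has exact order $K^2/n$ in probability, and they concentrate within a distance of order $(K/n)^2$ from the truncation points. The lower bound holds at every local maximum of the likelihood.

Keywords: SNP Density Estimator, Truncated Support, Spurious Zeros, Nonconcave Likelihood
JEL Classification: C13 C14

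## 1 Introduction

The SNP method of Gallant and Nychka (1987) fits a density by squaring a Hermite series and adding a small multiple of the normal density. Fenton and Gallant (1996) give its $L_1$ rate, and Coppejans and Gallant (2002) give its Hellinger rate. Kim (2006) truncates the estimator to a compact interval and studies its uniform error.

The added term, which we call the floor, is treated in this literature as a numerical safeguard. We ask whether the estimate actually reaches it, and how many times. Each contact with the floor is a real zero of the fitted polynomial. When the true density stays above the floor, each contact is therefore a spurious valley as deep as the model allows.

For a smooth density of this kind and a series length $K\asymp n^{\alpha}$, we show that contacts are asymptotically absent if $0<\alpha<1/2$. If $1/2<\alpha<1$, their number has exact order $n^{2\alpha-1}$, with no logarithmic factor on either side. Truncation explains this order. Polynomials resolve much finer detail near the ends of an interval than near its middle, and within a distance $(K/n)^2$ of an end they resolve individual observations. That layer holds about $K^2/n$ observations.

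We know of no earlier count of these points. Theorem 2.1 of Kim (2006), as stated, excludes them when $\alpha<1/3$. The scale $K^2\approx n$ is familiar from the stability of polynomial least squares (see Cohen, Davenport, and Leviatan (2013), Belloni et al. (2015), and Chen and Christensen (2015)). Those results concern a convex problem on the stable side of the threshold. Our main result concerns the other side, and the SNP likelihood is not concave. For discrete squared linear models without a floor, Friedman, Sturmfels, and Wiesmann (2025) show that the likelihood has one local maximum for every feasible sign pattern. Our task is to find how many sign changes the winning pattern has.

Section 2 states the result and derives the upper bounds. Section 3 gives the lower bound, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 Floor Contacts of the SNP Density Estimator

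After an affine change of variable, the support is $\mathcal X=[-1,1]$. Let $w$ be the truncated normal density in the new variable, with location and scale held fixed as in Kim (2006). We use only that $w$ is smooth and positive. Fix $\epsilon_0\in(0,1)$, and let $\mathcal P_K$ be the real polynomials of degree less than $K$. Kim's orthonormalized Hermite functions span $\sqrt w\,\mathcal P_K$, so the estimator is
$$\widehat f=(\widehat p^{\,2}+\epsilon_0)w,\qquad \widehat p\in\operatorname*{argmax}_{p\in\mathcal S_K}\sum_{i=1}^n\Phi(p(x_i)),\tag{1}$$
where
$$\Phi(z)=\ln(z^2+\epsilon_0),\qquad \mathcal S_K=\Big\{p\in\mathcal P_K:\int p^2w=1-\epsilon_0\Big\}.$$
Any global maximizer may be used. Let $N_n$ be the number of points of $\mathcal X$ at which $\widehat f=\epsilon_0w$, that is, the number of zeros of $\widehat p$ in $\mathcal X$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $K$ or $p$. Expansion in Legendre polynomials gives
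$$\sup_{\mathcal X}|p|\le CK\quad\text{for }p\in\mathcal S_K.\tag{2}$$
The order $K$ is attained at the endpoints. The smaller order $\sqrt K$ asserted in Lemma B.1 of Kim (2006) is therefore not available, and we use no result of that paper.

### 2.1 Number and Location of the Contacts

**Assumption 2.1** *(i) The data $\{x_i\}_{i=1}^n$ are i.i.d. with density $f_0=(g^2+\epsilon_0)w$, where $g$ is strictly positive and twice continuously differentiable on $\mathcal X$. (ii) $K\to\infty$ and $K/n\to0$.*

**Theorem 2.1** *Suppose Assumption 2.1 holds, and let $\delta>0$.*

*(i) If $K\le n^{1/2-\delta}$, then $\Pr(N_n=0)\to1$.*

*(ii) If $K\ge n^{1/2+\delta}$, then $N_n=O_p(K^2/n)$, and $\Pr(N_n\ge cK^2/n)\to1$ for some $c>0$.*

*(iii) If $K\ge n^{1/2+\delta}$, the contact points $z$ satisfy*
$$\sum_z\sqrt{1-z^2}=O_p(K^3/n^2).$$

By (ii) and (iii), the average of $\sqrt{1-z^2}$ over the contacts is $O_p(K/n)$. Hence all but an arbitrarily small fraction of them lie within $O_p((K/n)^2)$ of the endpoints. If also $K=o(n^{2/3})$, any fixed closed subinterval of $(-1,1)$ is free of contacts with probability tending to one. The derivation below also shows that $\widehat f$ remains consistent in $L_1$.

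### 2.2 Derivation of the Upper Bounds

Comparing the likelihood of $\widehat f$ with that of $f_0$ is too coarse, because ordinary overfitting would hide the cost of the contacts. We compare instead with a pilot polynomial that reproduces the overfitting.

Put $m=K^2/n$ and $x=\cos(\pi t/K)$. Functions on $\mathcal X$ become even, $2K$-periodic functions of $t$, and $\mathcal P_K$ consists of those with frequencies in $(-\pi,\pi)$. Divide $[0,K]$ into the cells $Q_j=[j-1,j]$, and set
$$j^*=\min(j,K+1-j),\qquad \rho_j=j^*/m.$$
Almost surely no observation lies on a cell boundary. Write $nw\,dx=\lambda\,dt$ on $[0,K]$. Then $\lambda\asymp\min(t,K-t)/m$ and $|\lambda'|\le C/m$. The number $n_j$ of observations in $Q_j$ has mean of order $\rho_j$, and $\sum_j\rho_j\asymp n$.

For a Lipschitz function $v$ and a signed measure $\nu$, define
$$|v|_j=\sup_{Q_j}|v|+\operatorname*{ess\,sup}_{Q_j}|v'|,\qquad |\nu|_j^*=\sup_{|v|_j\le1}\Big|\int_{Q_j}v\,d\nu\Big|,\qquad \mathcal E(v)=\sum_j\rho_j|v|_j^2.$$
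Note that $|uv|_j\le|u|_j|v|_j$. We write $\langle y\rangle=1+|y|$. The notation $X\preceq s$ means that $(E|X|^r)^{1/r}\le C_rs$ for every $r<\infty$.

Let $\mu_n$ be the counting measure of the sample, and put
$$\xi=\mu_n-(g^2+\epsilon_0)\lambda\,dt,\qquad A(z)=(g^2+\epsilon_0)\Phi(z)-z^2.$$
Primes on $\Phi$ and $A$ refer to $z$. On $\mathcal S_K$, the criterion in (1) differs by a constant from
$$\mathcal L(p)=\int\Phi(p)\,d\mu_n-\int p^2\lambda\,dt=\int\Phi(p)\,d\xi+\int A(p)\lambda\,dt.$$
Finally, fix $\gamma\in(0,1/10]$ and let
$$J_0=\max(m,n^{3\gamma}),\qquad \Gamma=J_0+n/K^4.$$

Assumption 2.1 is in force in the next four lemmas. Their $O_p$ terms are uniform over $p\in\mathcal S_K$.

**Lemma 2.1** *There is a random $q\in\mathcal P_K$ with the following properties.*

*(i) $q=g_K+u$, where $|g_K-g|_j\le CK^{-2}$ and $|u|_j\preceq(1+\rho_j)^{-1/2}$.*

*(ii) $\int(q^2-g^2)\lambda\,dt=O_p(\sqrt{n\Gamma})$.*

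*(iii) Let $\Lambda$ be the restriction of $\Phi'(q)\xi+A'(q)\lambda\,dt$ to the cells with $\rho_j\ge1$. For $p\in\mathcal S_K$, put $v=|p|-q$, and let $\mathcal Z(p)$ index the cells that contain a zero of $p$. Then for every $\theta>0$,*
$$\Big|\int v\,d\Lambda\Big|\le\theta\,\mathcal E(v)+\theta\sum_{j\in\mathcal Z(p)}\rho_j+O_p(\Gamma).$$

Part (iii) is the main step. It limits what can be gained by placing sign changes to suit the sample.

Let $0<\eta\le\min(1,\inf g/2)$. Call cell $j$ *good* if
$$\rho_j\ge1,\qquad |q-g|_j\le\eta,\qquad |\xi|_j^*\le\eta\rho_j,$$
and *bad* otherwise. Let $b$ equal $1+q^2$ on bad cells and zero on good cells. With $v=|p|-q$, define
$$M_j(h)=\int_{\mathbb R}\langle t-j\rangle^{-4}|h(t)|\,dt,\qquad e_j=M_j(v^2+b),\qquad D(p)=\sum_j\rho_je_j.$$

**Lemma 2.2** *The following hold with constants $c,c_0,C$ that do not depend on $\eta$.*

*(i) $|v|_j^2\le Ce_j$ and $M_j(p^2)\le C(1+e_j)$.*

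*(ii) If $e_j<c_0$, then $|p|\ge c$ on $Q_j$.*

*(iii) $D(p)\le C\int v^2\lambda\,dt+O_p(m)$.*

**Lemma 2.3** *If $\eta$ is small enough, then*
$$\mathcal L(p)\le\mathcal L(q)-cD(p)+O_p(\Gamma)\qquad\text{and}\qquad\max_{\mathcal S_K}\mathcal L\ge\mathcal L(q)-O_p(\Gamma).$$

**Lemma 2.4** *Suppose $p\in\mathcal S_K$ has $N$ zeros in $\mathcal X$, lying in the cells $j_1,\dots,j_N$. Then $N\le C\sqrt{mD(p)}$ and $\sum_i\rho_{j_i}\le CD(p)$.*

Lemma 2.3 gives $D(\widehat p)=O_p(\Gamma)$. On $Q_j$ we have $\sqrt{1-x^2}\le\pi m\rho_j/K$, so Lemma 2.4 yields
$$N_n=O_p(\sqrt{m\Gamma}),\qquad\sum_z\sqrt{1-z^2}=O_p(m\Gamma/K).\tag{3}$$
Take $3\gamma\le\delta$. If $K\le n^{1/2-\delta}$, then $m\Gamma\le n^{-\delta}+K^{-2}\to0$, which proves Theorem 2.1 (i). If $K\ge n^{1/2+\delta}$, then $\Gamma\le2m$, which proves (iii) and the upper bound in (ii).

By Lemmas 2.1 (i) and 2.2 (i), we also have $\int(|\widehat p|-g)^2w=O_p((K+\Gamma)/n)=o_p(1)$. This gives consistency in $L_1$.

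## 3 Floor Contacts at Every Local Maximum

The next result completes Theorem 2.1. It also shows that the contacts cannot be avoided by accepting a local maximum in place of the global one.

**Theorem 3.1** *Suppose Assumption 2.1 holds and $K\ge n^{1/2+\delta}$ for some $\delta>0$. There is $c>0$ such that, with probability tending to one, every local maximizer of the criterion in (1) has at least $cK^2/n$ sign changes within a distance $(K/n)^2$ of each endpoint.*

We treat $x=1$. The other endpoint is handled in the same way. A local maximizer $p$ has a Lagrange multiplier $\kappa$ such that, for $h\in\mathcal P_K$,
$$\sum_i\Phi'(p(x_i))h(x_i)=\kappa n\int phw,\tag{4}$$
$$\sum_i\Phi''(p(x_i))h(x_i)^2\le\kappa n\int h^2w\quad\text{if }\int phw=0.\tag{5}$$
Taking $h=p$ in (4) gives
$$\kappa n(1-\epsilon_0)=\sum_i\frac{2p(x_i)^2}{p(x_i)^2+\epsilon_0},$$
so $0\le\kappa\le2/(1-\epsilon_0)$.

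If $\kappa<n^{-2}$, the same identity gives $p(x_i)^2\le C/n$ for all $i$, and hence $\Phi''(p(x_i))\ge1$. With probability tending to one, $\sum_ih(x_i)^2\ge cn\int h^2w$ for all affine $h$. A nonzero affine $h$ orthogonal to $p$ would then violate (5). We may therefore assume $\kappa\ge n^{-2}$.

For a constant $\theta\in(0,1)$, put
$$k=\lfloor\theta m\rfloor,\qquad H=\lfloor K/(2k)\rfloor,\qquad y=H^2(1-x)/2.$$
The following lemma is a local form of the classical principle that a signed measure orthogonal to all low frequencies must oscillate (see Eremenko and Novikov (2004)).

**Lemma 3.1** *There is an absolute constant $y_0>1$ such that the following holds for large $n$. Let $p\in\mathcal S_K$ satisfy (4) with $\kappa\ge n^{-2}$. Suppose the window $0\le y\le y_0$ contains at most $k/8$ observations and at most $k/4$ sign changes of $p$. Then $|p|\le Cn^4e^{-k}$ for $0\le y\le1$.*

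The expected number of observations in the window has order $\theta k$, and so does the expected number with $y\le1/4$. Choose $\theta$ small. The window then lies within $(K/n)^2$ of $x=1$. With probability tending to one, it contains at most $k/8$ observations, and one of them has $y\le1/4$.

Suppose $p$ has at most $k/4$ sign changes in the window. In the variable $t$, the set $y\le1$ is an interval $[0,t_*]$ with $t_*\asymp k$, and the observation just found lies at some $t_1\le t_*/2$. Take a Schwartz function $\chi\ge0$ with $\chi(0)=1$ and Fourier transform supported in $(-\pi,\pi)$. Define $h\in\mathcal P_K$ by
$$h(t)=\sum_{i\in\mathbb Z}\{\chi(t-t_1+2Ki)+\chi(-t-t_1+2Ki)\}.$$
Then $h(t_1)\ge1$ and $n\int h^2w\le C(1+t_1)/m\le C\theta$, with $C$ independent of $\theta$.

Since $k$ grows as a power of $n$, we have $h=O(n^{-a})$ on $[t_*,K]$ for every $a$. By Lemma 3.1, $p=O(n^{-a})$ on $[0,t_*]$. Making $h$ orthogonal to $p$ therefore changes it uniformly by $O(n^{-a})$. Also $\Phi''(p)\ge1$ on $[0,t_*]$, and $\Phi''$ is bounded. Thus (5) gives $1-o(1)\le C\theta$, which is false for small $\theta$. This proves Theorem 3.1.

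## 4 Conclusion

For a twice continuously differentiable density strictly above a fixed positive floor, the truncated SNP estimator has of order $K^2/n$ floor contacts when $n^{1/2+\delta}\le K=o(n)$. They concentrate at the truncation points, and no local maximum of the likelihood avoids them. When $K\to\infty$ and $K\le n^{1/2-\delta}$, the global maximum has no contact with probability tending to one.

Two questions remain open. In the range $K=n^{1/2+o(1)}$ we have only the bound (3). For $K$ of order $n^{2/3}$ or larger, we have not determined when the first contact appears in the interior.

## Appendix

We use two standard inequalities (see Boucheron, Lugosi, and Massart (2013)). Rosenthal's inequality states that, for independent centered $Z_i$ and $r\ge2$,
$$E\Big|\sum Z_i\Big|^r\le C_r\Big\{\Big(\sum EZ_i^2\Big)^{r/2}+\sum E|Z_i|^r\Big\}.$$
The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})^2$ for a function $Z$ of the sample, whenever $Z^{(i)}$ does not depend on observation $i$.

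Integration by parts gives $|\xi|_j^*\le|\xi(Q_j)|+\int_{Q_j}|\xi([t,j])|\,dt$. Hence, by Rosenthal's inequality,
$$|\xi|_j^*\preceq\rho_j^{1/2}\quad\text{when }\rho_j\ge1.\tag{6}$$
Note also that every derivative of $\Phi$ is bounded.

### A Proof of Lemma 2.1

The pilot is a second order expansion of the score equation, built from smooth kernels of de la Vallée Poussin type. Part (iii) uses a Littlewood–Paley decomposition around the frequency $\pi$.

**A.1 Construction.** For $J=2^kJ_0$ with $k\ge0$, the cells with $J<j^*\le2J$ form at most two intervals, which we call blocks. There are $O(\ln n)$ blocks, and at most $2J_0$ cells belong to none. To a block $B$ attach
$$\rho=J/m,\qquad R=\rho^\gamma,\qquad L=\text{the largest power of two not exceeding }2^{k(1+\gamma)}.$$
Since $2^k\le\rho\le n$, we have
$$L\le\rho R,\qquad LR\le Jn^{-\gamma},\qquad\sum_BJ/L\le CJ_0.\tag{7}$$
Let $B'$ and $B''$ consist of the cells within $J/4$ and $J/2$ of $B$. The sets $B''$ have bounded overlap, and $\lambda\asymp\rho_j\asymp\rho$ on $B''$.

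Fix a smooth function $\vartheta$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $l\ge1$, let $V_l$, $U_l$ and $W_l$ be the even kernels with Fourier transforms $\vartheta(l(|\tau|-\pi)+s)$, for $s=1$, $0$ and $-1$ respectively. Integration by parts gives, for every $a$,
$$|V_l(y)|\le C_a\langle y\rangle^{-1}\langle y/l\rangle^{-a},\qquad |T(y)|\le C_al^{-1}\langle y/l\rangle^{-a},\tag{8}$$
where $T$ is any of $U_l-V_l$, $U_l-U_{2l}$ and $W_l-V_l$. The same bounds hold for each fixed derivative.

For a signed measure $Y$, let $Y_B$ be its restriction to $B$. Let $\Pi Y$ be the sum over blocks of $V_L*Y_B$, together with its mirror images and $2K$-translates. Then $\Pi Y\in\mathcal P_K$. Put
$$\omega=-A''(g)\lambda=\frac{4g^2\lambda}{g^2+\epsilon_0},$$
which is Lipschitz with constant $C/m$. With $Y_1$ and $Y_2$ set to zero outside the blocks, define
$$Y_1=\frac{\Phi'(g)\xi}{\omega},\quad u_1=\Pi Y_1,\quad Y_2=\frac{\Phi''(g)u_1\xi+\frac12A'''(g)u_1^2\lambda\,dt}{\omega},\quad u_2=\Pi Y_2.$$
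Finally, let $Y=Y_1+Y_2$, $u=u_1+u_2$, $g_K=V_1*g$ and $q=g_K+u$.

These objects, and by (2) all $p\in\mathcal S_K$, are bounded for every sample by a fixed power of $n$. By (8), a kernel of scale at most $L$ contributes $O(n^{-a})$, for every $a$, at distances above $Ln^{\gamma/2}$. We omit such terms from now on. In particular, mirror images can be ignored, and convolutions of $Y_B$ are confined to $B'$.

**A.2 Parts (i) and (ii).** In the variable $t$ we have $|g''|\le CK^{-2}$. As $V_1$ is even with integral one, $|g_K-g|_j\le CK^{-2}$. For deterministic $\psi$, Rosenthal's inequality gives
$$\int_B\psi\,dY_1\preceq\rho^{-1/2}\Big(\sum_j\sup_{Q_j}\psi^2\Big)^{1/2}.\tag{9}$$
Apply this to $V_L$ and its first two derivatives, and use $\sup_{Q_j}|h|\le\int_{Q_j}(|h|+|h'|)$. We obtain $|u_1|_j\preceq(1+\rho_j)^{-1/2}$. Then (6), (8) and Minkowski's inequality give
$$|Y_1|_j^*\preceq\rho_j^{-1/2},\qquad|Y_2|_j^*\preceq\rho_j^{-1},\qquad|u_2|_j\preceq\frac{\ln(2+\rho_j)}{1+\rho_j}.\tag{10}$$
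This proves (i).

For (ii), part (i) gives $\int(q-g)^2\lambda=O_p(K+nK^{-4})$ and $\int g(g_K-g)\lambda=O(nK^{-2})$. The remaining term is
$$\int gu\lambda\,dt=\sum_B\int_BV_L*(g\lambda)\,dY.$$
We have $\int V_L=1$ and $\int|yV_L(y)|\,dy\le CL$, and $g\lambda$ has Lipschitz constant $C/m$. Hence $|V_L*(g\lambda)|\le C\rho$ on $B$. So $Y_1$ contributes a centered term with variance $O(n)$, and $Y_2$ contributes $O_p(K)$. All these terms are $O_p(\sqrt{n\Gamma})$.

**A.3 Reduction of part (iii).** Write $\Lambda=\omega(Y-u\,dt)+\mathcal R$. Since $A'(g)=0$, Taylor's formula with (6) and (10) gives
$$|\mathcal R|_j^*\preceq\rho_j^{-1/2}\ln(2\rho_j)+\rho_jK^{-2}\quad\text{in the blocks.}$$
On the other cells, $|\mathcal R|_j^*\preceq\rho_j^{1/2}+\rho_jK^{-2}$. By (7), $E\sum_j(|\mathcal R|_j^*)^2/\rho_j\le C\Gamma$. Therefore
$$\Big|\int v\,d\mathcal R\Big|\le\mathcal E(v)^{1/2}\,O_p(\Gamma^{1/2}).\tag{11}$$

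It remains to bound $I_B=\int\omega v\,d\{(\delta_0-V_L)*Y_B\}$, where $\delta_0$ is the unit mass at zero. Let $\mathcal E_B=\sum_{j\in B''}\rho_j|v|_j^2$, and let $N_B$ be the number of cells of $\mathcal Z(p)$ in $B''$. We shall prove
$$|I_B|\le C\mathcal E_B^{1/2}(\rho^{1/2}N_B+X_B)^{1/2}+X_B,\qquad EX_B\le C(J/L+mn^{-\gamma/2}),\tag{12}$$
where $X_B\ge0$ does not depend on $p$.

Granting (12), we have $\sum_BEX_B\le CJ_0$. Together with (11), this gives
$$\Big|\int v\,d\Lambda\Big|\le\theta\mathcal E(v)+C_\theta\sum_{j\in\mathcal Z(p)}\rho_j^{1/2}+O_p(\Gamma).$$
Now $C_\theta\rho_j^{1/2}\le\theta\rho_j$ unless $\rho_j$ is below a constant, and the cells where it is contribute $O(m)$. This proves (iii).

To prove (12), use the decomposition
$$\delta_0-V_L=(\delta_0-U_1)+\sum_{l=1,2,4,\dots,L/2}(U_l-U_{2l})+(U_L-V_L).\tag{13}$$

**A.4 Frequencies above $\pi$.** Let $T$ be any term of (13) except the last, so that $T$ annihilates $\mathcal P_K$. If $T=U_l-U_{2l}$, put $\widetilde T=W_l-V_l$. If $T=\delta_0-U_1$, put $l=1$ and $\widetilde T=\delta_0$. In both cases $T=T*\widetilde T$, so the contribution of $T$ to $I_B$ is at most
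$$\sum_{j\in B'}\sigma_j\,|T*(\omega v)|_j,\qquad\sigma_j=|\widetilde T*Y_B|_j^*.$$
By (7)–(10),
$$\sigma_j\preceq(\rho l)^{-1/2}+\rho^{-1}\le2\{R/(\rho l)\}^{1/2}.\tag{14}$$
Put $\bar v_j=\sum_{i\in B''}l^{-1}\langle(i-j)/l\rangle^{-2}|v|_i$, and define $\bar q_j$ likewise. Then
$$\rho\sum_j\bar v_j^2\le C\mathcal E_B,\qquad|T*(\omega v)|_j\le C\rho\bar v_j.$$

First consider the cells of $B'$ within distance $lR$ of $\mathcal Z(p)$. There are at most $3lRN_B$ of them. By the Cauchy–Schwarz inequality, they contribute at most
$$C\mathcal E_B^{1/2}\Big(R^3N_B+\sum_{j\in B'}\rho\sigma_j^2\,1\{\rho\sigma_j^2>R^2/l\}\Big)^{1/2}.$$
A sufficiently high moment in (14) shows that the last sum has mean at most $CJ\rho^{-2}$.

For any other cell $j$ of $B'$, the polynomial $p$ has a constant sign $s$ on the cells within distance $lR$. Since $T*(sp-q)=0$,
$$T*(\omega v)=T*\{(\omega-\omega(j))v\}+\omega(j)\,T*(|p|-sp).$$
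The function $|p|-sp$ vanishes on those cells. Taking $a$ large in (8) therefore gives
$$|T*(\omega v)|_j\le C(l/m)\bar v_j+C\rho^{-2}(\bar v_j+\bar q_j).$$
These cells thus contribute at most
$$C\mathcal E_B^{1/2}\Big(\rho^{-1}\sum_{j\in B'}\sigma_j^2(l^2/m^2+\rho^{-4})\Big)^{1/2}+C\rho^{-2}\sum_{j\in B'}\sigma_j\bar q_j.$$
By (14) and $\rho m=J$, the quantity in the large parentheses has mean at most $C(Rl/J+J\rho^{-2})\le C(1+J\rho^{-2})$. The final term has mean at most $CJ\rho^{-2}$.

There are at most $C\ln(2\rho)$ kernels $T$. Moreover,
$$R^3\ln^2(2\rho)\le C\rho^{1/2},\qquad(1+J\rho^{-2})\ln^2(2\rho)\le CJ/L.$$
Their total contribution therefore satisfies (12).

**A.5 Frequencies next to $\pi$.** Let $T=U_L-V_L$. Its contribution to $I_B$ is at most $C\mathcal E_B^{1/2}(\rho\int|T*Y_B|^2dt)^{1/2}$. It suffices to show that
$$\rho\int E|T*Y_B|^2dt\le C(J/L+mn^{-\gamma/2}).\tag{15}$$
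By (9), $E|T*Y_{1,B}(t)|^2\le C/(\rho L)$. Integrating over $B'$ settles the part due to $Y_1$. For $Y_2$ we treat the variance and the mean separately.

For the variance, remove one observation from $\xi$, leaving the centering unchanged. The resulting measure is independent of that observation and obeys the moment bounds above. Only an observation in a cell $i$ of $B'$ matters, and each such cell has probability at most $C\rho/n$. Put $\beta_d=\langle d\rangle^{-1}\langle d/L\rangle^{-2}$. On a cell $j$ of $B$, the changes in $u_1$ and $Y_2$ satisfy
$$|\Delta u_1|_j\le C\rho^{-1}\beta_{i-j},\qquad|\Delta Y_2|_j^*\preceq\rho^{-3/2}\beta_{i-j},$$
conditionally on the removed observation. The Efron–Stein inequality and Young's convolution inequality give
$$\operatorname{Var}\{T*Y_{2,B}(t)\}\le C\rho^{-2}\sum_i\Big(\sum_j\beta_{i-j}|T(t-\cdot)|_j\Big)^2\le\frac{C\ln^2(2L)}{\rho^2L}\le\frac C{\rho L}.$$

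For the mean, put $h=\Phi'(g)/\omega$ and $\lambda_0=(g^2+\epsilon_0)\lambda$. The covariance of $\int\psi_1\,d\xi$ and $\int\psi_2\,d\xi$ is $\int\psi_1\psi_2\lambda_0-n^{-1}\int\psi_1\lambda_0\int\psi_2\lambda_0$. Hence, at points of $B$ farther than $Ln^{\gamma/2}$ from its ends, $EY_2$ has density
$$\frac{\Phi''(g)}\omega V_L(0)h\lambda_0+\frac{A'''(g)\lambda}{2\omega}\,V_L^2*(h^2\lambda_01_B)+O\Big(\frac{\ln^2n}n\Big).$$
The first two terms have Lipschitz constant $C/(\rho J)$ there, because $V_L(0)$ and $\int V_L^2$ are bounded. Since $\int T=0$, it follows that
$$|T*EY_{2,B}|\le C\Big(\frac L{\rho J}+\frac{\ln^2n}n\Big)$$
except within $2Ln^{\gamma/2}$ of the ends of $B$. On that exceptional set, (10) gives the bound $C/\rho$. As $\rho J\le n$, the contribution of the mean to (15) is at most
$$C\Big(\frac{L^2}{\rho J}+\frac{\ln^4n}n+\frac{Ln^{\gamma/2}}\rho\Big)\le C(1+mn^{-\gamma/2}).$$
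This proves (15), and with it (12). ∎

### B Proof of Lemma 2.2

By (6) and Lemma 2.1 (i), for large $K$ the probability that cell $j$ is bad is at most $C_{a,\eta}(1+\rho_j)^{-a}$, for every $a$. Also $\sum_j(1+\rho_j)^{-2}\le2m$. It follows that
$$\sum_{j\text{ bad}}\{n_j^2/\rho_j+\rho_j(1+|q|_j^2)\}=O_p(m).\tag{16}$$
Here we use the Cauchy–Schwarz inequality when $\rho_j\ge1$. When $\rho_j<1$, the summand has bounded mean.

Let $\Psi$ have a smooth, compactly supported Fourier transform equal to one on $[-2\pi,2\pi]$. For $P\in\mathcal P_{2K}$ we have $P=\Psi*P$, and hence $|P|_j\le CM_j(P)$. Since $q^2\le C+b$ and $p^2\le2v^2+2q^2$,
$$|p|_j^2+|q|_j^2\le CM_j(p^2+q^2)\le C(1+e_j).$$
This proves the second bound in (i), and also the first when $e_j\ge c_0$.

Suppose $e_j<c_0$ with $c_0$ small. Then cell $j$ is good, because a bad cell has $e_j\ge1/16$. The polynomial $P=p^2-q^2=v^2+2qv$ satisfies $|P|\le C(|v|+v^2+b)$, so $|P|_j\le C\sqrt{e_j}$. On $Q_j$ we have $q\ge c$, $|q|_j\le C$ and $v=\sqrt{q^2+P}-q$. Hence $|v|_j\le C\sqrt{e_j}$, and $|p|=q+v\ge c$ on $Q_j$. This completes (i) and (ii).

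Extend $\rho_j$ by reflection and periodicity. Since $\rho_j\le\langle i-j\rangle\rho_i$,
$$D(p)\le C\sum_{i=1}^K\rho_i\int_{Q_i}(v^2+b)\,dt.$$
By (16), $b$ contributes $O_p(m)$. For $0<s<1$, we have $\rho_i\le C_s\lambda$ outside $[0,s]\cup[K-s,K]$. On these two intervals, $v^2$ contributes at most $Cs\mathcal E(v)\le CsD(p)$. For small $s$ this term is absorbed on the left, which proves (iii). ∎

### C Proof of Lemma 2.3

We have $A'(z)=2z(g^2-z^2)/(z^2+\epsilon_0)$. Thus $g$ is the unique maximizer of $A$ on $[0,\infty)$, with $A''(g)<0$, and $A(z)/z^2\to-1$ as $z\to\infty$. For small $\eta$ it follows that
$$A(z)\le A(z_0)+A'(z_0)(z-z_0)-c(z-z_0)^2\qquad(z\ge0,\ |z_0-g|\le\eta).$$
For $z$ near $g$ this is Taylor's formula. For the other $z$ it follows by perturbing the case $z_0=g$.

Let $\Delta_j$ be the contribution of cell $j$ to $\mathcal L(p)-\mathcal L(q)-\int v\,d\Lambda$. Since $\Phi$ is even, $p$ can be replaced here by $|p|=q+v$. On a good cell, $|\Phi(q+v)-\Phi(q)-\Phi'(q)v|_j\le C|v|_j^2$, and so
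$$-C\rho_j|v|_j^2\le\Delta_j\le-c\int_{Q_j}v^2\lambda+C\eta\rho_j|v|_j^2.$$
On a bad cell, the boundedness of $\Phi'$ gives
$$\Big|\Delta_j+\int_{Q_j}v^2\lambda\Big|\le C(n_j+\rho_j|q|_j)|v|_j\le\eta\rho_j|v|_j^2+C_\eta(n_j^2/\rho_j+\rho_j|q|_j^2).$$

By Lemma 2.2 (i) and (ii), both $\mathcal E(v)$ and $\sum_{\mathcal Z(p)}\rho_j$ are at most $CD(p)$. Sum over the cells and apply (16), Lemma 2.2 (iii) and Lemma 2.1 (iii). For small $\eta$ and $\theta$ we obtain
$$-CD(p)-O_p(\Gamma)\le\mathcal L(p)-\mathcal L(q)\le-cD(p)+O_p(\Gamma).\tag{17}$$
The right inequality is the first claim.

For the second, choose $s>0$ with $sq\in\mathcal S_K$. Lemma 2.1 (ii) and $\Gamma=o(n)$ give $n(s-1)^2=O_p(\Gamma)$. For $p=sq$ and $s\le2$ we have $v^2\le C\{(s-1)^2+b\}$. Hence $D(sq)=O_p(\Gamma)$, and the left inequality of (17) finishes the proof. ∎

### D Proof of Lemma 2.4

Call cell $j$ irregular if $e_j\ge c_0$. By Lemma 2.2 (ii), all zeros lie in irregular cells. If $t_0$ belongs to any other cell, then $|p(t_0)|\ge c$ and $M_j(p)\le C$. The kernel $\Psi$ of Appendix B is entire, and $|\Psi(y+z)|\le Ce^{C|z|}\langle y\rangle^{-4}$ for real $y$ and complex $z$. Hence $|p(t_0+z)|\le Ce^{C|z|}$. By Jensen's formula, $p$ has at most $C\ell$ zeros within distance $\ell\ge1$ of $t_0$.

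Consequently, a maximal run of $\ell$ irregular cells contains at most $C\ell$ zeros. If the run consists of all $K$ cells, this follows instead from the degree of $p$. Since $\rho_j$ is concave in $j$, each run satisfies $\ell\max\rho_j\le2\sum\rho_j$. Therefore
$$\sum_i\rho_{j_i}\le C\sum_{j\text{ irregular}}\rho_j\le CD(p).$$
Finally, any $I$ cells have $\sum\rho_j\ge I^2/(4m)$. The number of irregular cells, and hence $N$, is therefore at most $C\sqrt{mD(p)}$. ∎

### E Proof of Lemma 3.1

With $x=\cos\varphi$, let
$$F=\Big(\frac{\sin(H\varphi/2)}{H\sin(\varphi/2)}\Big)^2.$$
This Fejér kernel is a polynomial of degree $H-1$ in $x$. It satisfies $F\le1/y$ on $\mathcal X$, and $F\ge1/3$ for $0\le y\le1$.

Let $S(y)$ be the monic polynomial with one linear factor for each sign change of $p$ in the window and one squared linear factor for each observation in the window. Its degree is $r\le k/2$, so $h=SF^k\in\mathcal P_K$. In the window, $ph$ has constant sign and $h$ vanishes at the observations. Outside it, $|h|\le y^{r-k}\le y_0^{-k/2}$. Substitute $h$ into (4), and use $\kappa\ge n^{-2}$, $|dx|=2H^{-2}dy$ and $H\le n$. This gives
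$$\int_0^1|pS|\,dy\le Cn^4(3/\sqrt{y_0})^k.$$

By a theorem of Pólya (1928), a monic polynomial of degree $r$ satisfies $|S|<s^r$ on a real set of measure at most $4s$. Taking $s=1/8$ shows that $|S|\ge3^{-k}$ on at least half of $[0,1]$. By Markov's inequality, there is a set $G\subset[0,1]$ of measure at least $1/4$ on which
$$|p|\le Cn^4(9/\sqrt{y_0})^k.$$

We now use two classical inequalities (see Borwein and Erdélyi (1995)). Bernstein's growth inequality states that $|p(x)|\le|x+\sqrt{x^2-1}|^K\sup_{\mathcal X}|p|$ for complex $x$, with the branch of modulus at least one. Remez's inequality implies that $\sup_{[0,1]}|P|\le(4/|G|)^d\sup_G|P|$ for a polynomial $P$ of degree at most $d$.

The first inequality and (2) give $|p|\le Cne^{C_1k}$ for complex $|y|\le64$, with $C_1$ absolute. The Taylor polynomial of $p$ of degree $d$ at $y=0$ thus differs from $p$ on $[0,1]$ by at most $Cne^{C_1k}64^{-d}$. Applying Remez's inequality to it, we obtain
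$$\sup_{0\le y\le1}|p|\le Cn^4\{16^d(9/\sqrt{y_0})^k+e^{C_1k}4^{-d}\}.$$
Take $d=C_2k$, where $C_2$ is an integer with $e^{C_1}4^{-C_2}\le e^{-1}$. Then choose $y_0$ so that $9\cdot16^{C_2}/\sqrt{y_0}\le e^{-1}$. The right side is at most $Cn^4e^{-k}$. ∎
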